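# Asymptotic theory of in-context learning under next-token pretraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exactly solvable linear-attention model of in-context learning (ICL) is pretrained on one label per context. Transformers are instead pretrained to predict at every position, so that each label is first a target and then an input. We ask what this reuse does to the solvable model. We prove an exact formula for the ICL error when the context length, the number of tasks and the number of contexts are all proportional to the token dimension $d$. Double descent occurs at $d^2$ labels, which takes only $\Theta(d)$ contexts. Reuse also creates a bias of order one. With noisy labels and low task diversity, the learned in-context step size is negative, so predictions on new tasks are anticorrelated with their targets. For long contexts we find the error in closed form and show that the transition to task generalization remains at $d$ tasks.

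## I. Introduction

A pretrained Transformer can solve a new task from examples in its prompt. Lu, Letey, Zavatone-Veth, Maiti and Pehlevan [1] gave a sharp theory of this ability for linear attention and $d$-dimensional linear regression. They found that contexts need $\Theta(d)$ examples, that pretraining needs $\Theta(d^2)$ contexts, and that memorization gives way to generalization at $d$ distinct tasks.

Their model sees $\Theta(d^3)$ labels but is scored on only the last one in each context. The experiments that motivated the theory score a prediction after every prefix [2, 3]. These extra targets are not fresh samples. Predictions from one context share most of their inputs, and the noise in each target enters every later input. How many contexts are needed under this loss? Does the task-diversity transition survive? Is the learned algorithm the same?

In this paper we answer these questions with an exact learning curve. We first review earlier work and then list our contributions.

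### A. Related work

**Sharp asymptotics for ICL.** The curves in [1] rest on a partly heuristic leave-one-out calculation. They have been extended to structured tasks [4, 5] and to correlated tokens [6], still with one supervised query per context. Bordelon, Letey and Pehlevan [7] observed that $\Theta(d)$ contexts suffice for online SGD if each carries $\Theta(d)$ queries. We use the same scaling. Their query labels are masked, however, and their tasks are always fresh. An and Huang [8] solve a teacher–student model of next-token prediction with diagonal weights, in which only the last token is supervised. To our knowledge, no exact learning curve was known for pretraining on every prefix of a finite set of contexts.

**Regression with dependent samples.** The exact ridge asymptotics for correlated samples in [9, 10] take the noise to be independent of the design. When noise enters later regressors, least squares is biased. This is classical for autoregressions and panels [11, 12]. Mikusheva and Sølvsten [13] showed that the bias can be of order one with many regressors, for linear feedback along a fixed set of directions. Our negative step size has the same cause. Here the feedback is multiplicative and lasts for the whole context, and we also compute the prediction error.

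### B. Summary of contributions

1. We prove an exact formula for the ICL error under next-token pretraining (§III B).
2. We locate the double-descent peak and determine its shape up to constants (§III C).
3. We give an explicit condition under which the learned step size is negative (§III D).
4. We solve the long-context limit in closed form (§III E).

All proofs are in the Supplementary Information (SI).

## II. Problem formulation

### A. Pretraining data

We use the data model of the SI of [1]. Draw $k$ task vectors independently and uniformly from the sphere of radius $\sqrt d$ in $\mathbb R^d$. Each task $w$ generates $r$ contexts, giving $n=rk$ in total. A context consists of $\ell+1$ independent pairs
$$x_i\sim\mathcal N(0,I_d/d),\qquad y_i=\langle x_i,w\rangle+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\rho).$$
We write $q=1+\rho$ and $\bar\rho=\rho/(1+\rho)$.

### B. Linear attention on every prefix

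We use the reduced module of [14]. It is the module of [1] without the extra column that multiplies $\sum_j y_j^2$. Its parameter is $\Gamma\in\mathbb R^{d\times d}$, and after $i$ examples it predicts
$$\hat y_{i+1}=a(i/d)\,x_{i+1}^\top\Gamma\sum_{j\le i}y_jx_j .$$
The choice $a(t)=1/t$, which we call *prefix normalization*, treats each prefix as [1] treats a whole context. A constant $a$ gives causal linear attention with a fixed normalization.

### C. Model pretraining

Fix $0\le\alpha_0<\alpha$ and a positive continuous function $a$ on $[\alpha_0,\alpha]$. Let $\ell=\lfloor\alpha d\rfloor$ and $\lambda>0$. The pretrained parameter is
$$\Gamma^*=\arg\min_\Gamma\ \sum_{\mu=1}^n\ \sum_{\alpha_0d\le i\le\ell}\big(y^\mu_{i+1}-\hat y^\mu_{i+1}\big)^2+\lambda d\,\|\Gamma\|_F^2 .$$
Taking $\alpha_0=0$ supervises every position. Prefix normalization requires $\alpha_0>0$.

### D. Evaluation

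We test on a new task, with $\ell$ examples and normalization $d/\ell$. By [1, Proposition 1], the mean squared error is
$$e^{\rm ICL}(\Gamma)=1+\rho-\frac2d\operatorname{tr}\Gamma+\Big(1+\frac{1+qd}{\ell}\Big)\frac{\|\Gamma\|_F^2}{d}.\tag{1}$$
We call $\operatorname{tr}\Gamma/d$ the *gain*. It equals the covariance of prediction and target on a new task. It is also the average step size when the module is read as one preconditioned gradient step on the context.

## III. Theoretical results

### A. Joint asymptotic limit

We let $d\to\infty$ with $r$ fixed and $k/d\to\kappa\in(0,\infty)$. Put
$$\nu=r\kappa,\qquad m=r(\alpha-\alpha_0),\qquad \tau=\kappa m .$$
To leading order there are $\nu d$ contexts and $\tau d^2$ supervised labels.

### B. Learning curves under next-token pretraining

Let $\Omega$ consist of $r$ disjoint copies of $[\alpha_0,\alpha]$, one for each context of a task. We identify kernels with operators on $L^2(\Omega)$, and let functions act by multiplication. Define
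$$u(t)=t\,a(t),\qquad B(s,t)=a(s)a(t)\min(s,t),\qquad C=u\otimes u+qB,$$
where $B(s,t)=0$ if $s$ and $t$ lie in different copies. The kernel $C$ is the limiting overlap between the summaries of two prefixes.

For $\chi>0$, let $\delta:\Omega\to(0,1]$ be the unique solution of
$$\delta(t)=\frac1{1+Q(t,t)},\qquad Q=\chi C(I+\chi\delta C)^{-1}.\tag{2}$$
Set
$$\mathcal R=(\delta^{-1}+\chi C)^{-1}=\delta-\delta Q\delta,\qquad b(s)=\int_s^\alpha Q(s,t)\,\delta(t)\,a(t)\,dt,$$
where the integral runs over the copy containing $s$. The function $b$ measures the feedback of a label through later inputs. Finally, with $\phi=1-\gamma u+\gamma b$, define
$$\mathcal D(\chi)=\int_\Omega(1-\delta),\qquad \mathcal L(\gamma,\chi)=\langle\phi,\mathcal R\phi\rangle+\rho\int_\Omega\delta\,(1+\gamma b)^2+q\gamma^2\operatorname{tr}(\mathcal RB).\tag{3}$$

**Theorem 1 (ICL error).** *Let $\chi>0$, $\gamma$ and $\sigma^2$ be the unique solution of*
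$$\lambda\chi+\kappa\mathcal D(\chi)=1,\qquad \gamma=\arg\min_{x}\,\{\lambda x^2+\kappa\mathcal L(x,\chi)\},\qquad \sigma^2=\frac{-\kappa\chi\,\partial_\chi\mathcal L(\gamma,\chi)}{\lambda+\kappa\mathcal D'(\chi)}.\tag{4}$$
*Then, in probability, $\operatorname{tr}\Gamma^*/d\to\gamma$ and $\|\Gamma^*-\gamma I\|_F^2/d\to\sigma^2$. Consequently*
$$e^{\rm ICL}(\Gamma^*)\to e^{\rm ICL}:=\rho+(1-\gamma)^2+\sigma^2+\frac q\alpha(\gamma^2+\sigma^2).$$

The proof removes a whole task, and hence $\Theta(d)$ dependent samples, at once. Its main step is an operator-norm estimate showing that the resolvent of the other tasks acts on these samples as a scalar.

For the rest of §III we use prefix normalization.

### C. Double descent in the number of labels

How many contexts does next-token pretraining need?

**Theorem 2.** *Fix $\alpha_0,\alpha,r,\rho$. Uniformly over $\tau\ge1/2$ and $0<\lambda\le1$, the gain $\gamma$ is bounded and*
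$$\sigma^2\asymp\frac1{\sqrt{(\tau-1)^2+\lambda}} .$$
*As $\tau\to\infty$, the gain tends to $\big(1+q\log(\alpha/\alpha_0)/(\alpha-\alpha_0)\big)^{-1}$.*

The ridgeless error thus diverges at $n=d/(\alpha-\alpha_0)$ contexts, compared with $n=d^2$ in [1]. Every supervised label counts fully toward the interpolation threshold, despite the overlap between prefixes.

### D. The learned gain can be negative

With one label per context, the limiting gain in [1] is the normalized trace of $R_{\rm tr}(R_{\rm tr}+cI)^{-1}$. Here $R_{\rm tr}$ is the second-moment matrix of the pretraining tasks and $c>0$, so that gain is always positive. Feedback can reverse its sign.

Write $\mathrm{df}=1-\lambda\chi$ for the effective fraction of parameters that are fitted. It tends to $\min(1,\tau)$ as $\lambda\to0$.

**Theorem 3.** *The gain $\gamma$ is negative whenever $\mathrm{df}>\kappa$ and*
$$\bar\rho\,\frac{\alpha_0}{\alpha}\,(\mathrm{df}-\kappa)^2\ \ge\ 2\kappa(1+\nu).\tag{5}$$
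*In particular, fix $\alpha_0,\alpha$ and any $\rho,\nu,\lambda_0>0$. If the task diversity $\kappa=\nu/r$ is small enough, then $\gamma<0$ for all $\lambda\le\lambda_0$.*

In this regime the model, on average, takes a step of gradient *ascent* on a new task. By (1), it is worse than predicting zero, whatever the test context length. Averaging models pretrained on independent datasets does not repair this, because rotation invariance gives $\mathbb E\Gamma^*=(\gamma+o(1))I$.

### E. Learning transition for long contexts

After $d\to\infty$, take $\lambda\to0$, and then $\alpha\to\infty$ with $\kappa$, $r$ and $T=\log(\alpha/\alpha_0)$ fixed. With $\zeta=\sqrt{\theta+1/4}$, define
$$F(\theta)=\theta\,\frac{d}{d\theta}\log\left[\Big(\cosh\zeta T+\frac{\theta+1/2}{\zeta}\sinh\zeta T\Big)^{r-1}\,\frac{\sinh\zeta T}{\zeta}\right].$$

**Theorem 4.** *If $\kappa>1$, then $\gamma\to1$, $\sigma^2\to0$ and $e^{\rm ICL}\to\rho$. If $\kappa<1$, let $\theta>0$ be the unique solution of $F(\theta)=(1-\kappa)/\kappa$. Then the limiting values are*
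$$\gamma=\kappa-\frac{\bar\rho}{2}\big(\nu T\theta-1+\kappa\big),\qquad \sigma^2=\bar\rho\,\theta+\frac{(1-\gamma)^2+\gamma(\gamma-\bar\rho)\big(F-\theta F'\big)}{\theta F'},\tag{6}$$
*and $e^{\rm ICL}\to\rho+(1-\gamma)^2+\sigma^2$. Moreover, $\gamma<\kappa$ whenever $\rho>0$.*

The transition stays at $k=d$. Below it, the bias persists even though the number of labels per parameter tends to infinity.

For example, take $d/2$ tasks with one context each, and supervise the second half of every context. Then $\theta\approx18.6$ and $\gamma\approx0.5-2.98\,\bar\rho$. The gain changes sign near $\rho=0.2$ and is about $-0.99$ at $\rho=1$.

As a check, shrink the supervised window by taking $T\to0$ and $r\to\infty$ with $\nu T=1/c^*$. Then $F$ becomes linear, $\gamma\to\kappa$, and the excess error tends to $(1-\kappa)(1+\bar\rho c^*)$. This is the long-context generalization gap found in [1].

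## IV. Discussion

Scoring every prefix reduces the number of pretraining contexts by a factor of order $d$ and leaves the task-diversity threshold in place. It also changes how the model fails below the threshold, since label reuse can make its average response to a new task point the wrong way. A population-risk analysis cannot detect this, because $b$ vanishes as $\chi\to0$.

Our results concern the reduced module, isotropic Gaussian inputs and exact minimization on a fixed dataset. We have not computed the error on the pretraining tasks or run experiments with softmax Transformers. The theory suggests such an experiment: pretrain to convergence on a fixed noisy dataset with few tasks, and measure the covariance between prediction and target on new tasks.

## References

1. Y. M. Lu, M. I. Letey, J. A. Zavatone-Veth, A. Maiti, C. Pehlevan, *Asymptotic theory of in-context learning by linear attention*, arXiv:2405.11751.
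2. S. Garg, D. Tsipras, P. Liang, G. Valiant, *What can Transformers learn in-context?*, NeurIPS (2022).
3. A. Raventós, M. Paul, F. Chen, S. Ganguli, *Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression*, NeurIPS (2023).
4. M. I. Letey, J. A. Zavatone-Veth, Y. M. Lu, C. Pehlevan, *Pretrain–test task alignment governs generalization in in-context learning* (2025).
5. K. Takanami, T. Takahashi, Y. Kabashima, *Learning linear regression with low-rank tasks in-context*, arXiv:2510.04548.
6. M. Letey, Y. M. Lu, C. Pehlevan, J. Zavatone-Veth, *Sequential correlations change in-context learning*, arXiv:2607.03660.
7. B. Bordelon, M. I. Letey, C. Pehlevan, *Theory of scaling laws for in-context regression*, arXiv:2510.01098.
8. M. An, H. Huang, *Exact theory of next-token prediction*, arXiv:2611.40496.
9. A. Atanasov, J. A. Zavatone-Veth, C. Pehlevan, *Risk and cross validation in ridge regression with correlated samples*, arXiv:2408.04607.
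10. B. Moniri, H. Hassani, *Asymptotics of linear regression with linearly dependent data*, arXiv:2412.03702.
11. D. A. Dickey, W. A. Fuller, *Distribution of the estimators for autoregressive time series with a unit root*, J. Amer. Statist. Assoc. 74 (1979).
12. S. Nickell, *Biases in dynamic models with fixed effects*, Econometrica 49 (1981).
13. A. Mikusheva, M. Sølvsten, *Linear regression with weak exogeneity*, arXiv:2308.08958.
14. R. Zhang, S. Frei, P. L. Bartlett, *Trained Transformers learn linear models in-context*, JMLR 25 (2024).
15. J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. 8 (2015).
16. R. Y. Chen, A. Gittens, J. A. Tropp, *The masked sample covariance estimator*, Inf. Inference 1 (2012).
17. É. Ricard, Q. Xu, *A noncommutative martingale convexity inequality*, Ann. Probab. 44 (2016).
18. F. Benaych-Georges, R. Couillet, *Spectral analysis of the Gram matrix of mixture models*, ESAIM Probab. Stat. 20 (2016).
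19. U. Haagerup, G. Pisier, *Bounded linear operators between C\*-algebras*, Duke Math. J. 71 (1993).

# SUPPLEMENTARY INFORMATION

## Appendix A: Notation

*Rescaled data.* For one task, put
$$\omega=w/\sqrt d,\qquad \eta_i=y_i/\sqrt d,\qquad h_i=a_i\sum_{j<i}\eta_jx_j .$$
The sum stays within one context. Position $i$ has time $(i-1)/d$, and $a_i$ is the value of $a$ at that time. Note that $h_i$ is independent of $x_i$.

Let $X$ have the task's inputs as rows. Let $\Phi$ have rows $x_i\otimes h_i$ and $\eta$ have entries $\eta_i$, over the supervised positions. We identify $d\times d$ matrices with vectors, so that $(\Phi A)_i=x_i^\top Ah_i$. Indexing tasks by $j$, we have
$$\Gamma^*=G\sum_j\Phi_j^\top\eta_j,\qquad G=\Big(\lambda I+\sum_j\Phi_j^\top\Phi_j\Big)^{-1}.$$
A subscript $-j$ means that task $j$ is omitted. For one task, write
$$K=\Phi\Phi^\top,\qquad R=(I+\chi K)^{-1},\qquad f=\Phi I_d,\qquad z=\eta-\gamma f .$$

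*Norms and orders.* We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The projection onto the orthogonal complement of $v$ is $P_v^\perp$. We write $Y\prec y$ if $\|Y\|_{L^p}\le d^\varepsilon y$ for every fixed $p,\varepsilon>0$ and all large $d$. Such bounds are preserved by products and by maxima over polynomially many terms.

*Quoted results.* Below, $p\ge2$, $c$ is an absolute constant, and $D$ bounds the matrix dimensions.

**(T1)** [15, Theorem 4.1.1] For fixed matrices $A_l$ and independent standard Gaussians $g_l$, the $L^p$ norm of $\|\sum g_lA_l\|$ is at most
$$c\sqrt{p+\log D}\,\max\Big(\big\|\textstyle\sum A_lA_l^\top\big\|,\big\|\sum A_l^\top A_l\big\|\Big)^{1/2}.$$

**(T2)** [16, Theorem A.1] For independent positive semidefinite $P_j$, the $L^p$ norm of $\|\sum P_j\|$ is at most
$$2\big\|\textstyle\sum\mathbb EP_j\big\|+c(p+\log D)\big\|\max_j\|P_j\|\big\|_{L^p}.$$

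**(T3)** [17] Matrix martingale differences $D_j$ satisfy $N_p(\sum D_j)^2\le(p-1)\sum N_p(D_j)^2$, where $N_p(A)=(\mathbb E\operatorname{tr}|A|^p)^{1/p}$.

**(T4)** [18] Let independent centered Gaussian vectors, in dimension of order $d$, fall into finitely many classes. Suppose class $\beta$ has $(m_\beta+o(1))d$ members and covariance $\Theta_\beta/d$, with $\|\Theta_\beta\|=O(1)$. Let $K'$ be their Gram matrix. Then the average over class $\beta$ of the diagonal of $(I+K')^{-1}$ is $\delta_\beta+o(1)$ in probability, where the $\delta_\beta>0$ solve
$$\delta_\beta^{-1}=1+\tfrac1d\operatorname{tr}\Theta_\beta\Big(I+\sum_{\beta'}m_{\beta'}\delta_{\beta'}\Theta_{\beta'}\Big)^{-1}.$$

**Lemma 1.** *Let $\Psi$ have rows $x_i\otimes v_i$ over one task, where each $v_i$ is rotation invariant in law and independent of $x_i$. Then, for any fixed matrix $A$,*
$$\|\Psi\|\le\|X\|\max_i|v_i|,\qquad \mathbb E\Psi^\top\Psi=\frac{\sum_i\mathbb E|v_i|^2}{d^2}I,\qquad \big\||\Psi A|\big\|_{L^p}\lesssim_p\frac{\|A\|_F}{\sqrt d}\max_i\big\||v_i|\big\|_{L^p}.$$

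*Proof.* The matrix $\Psi\Psi^\top$ is the entrywise product of $XX^\top\preceq\|X\|^2I$ and the Gram matrix of the $v_i$. The Schur product theorem gives the first claim. Independence and isotropy give the second. They also give $\|x_i^\top Av_i\|_{L^p}\lesssim_p d^{-1}\|A\|_F\||v_i|\|_{L^p}$. The third claim follows by Minkowski's inequality over the $O(d)$ rows. ∎

Since $|h_i|\le\|a\|_\infty\|X\|(\sum_j\eta_j^2)^{1/2}$, every moment of $\|\Phi\|$ and $|f|$ is bounded in $d$.

## Appendix B: The Self-Consistent Equation

Write $C(s,t)=\langle c_s,c_t\rangle$, where $c_t=(u(t),\sqrt q\,a(t)\mathbf 1_{[0,t)})$ and the indicator lives in the corresponding copy of $L^2[0,\alpha]$. Then
$$Q(s,t)=\Big\langle c_s,\Big(\chi^{-1}I+\int\delta\,c\otimes c\Big)^{-1}c_t\Big\rangle,\qquad Q(t,t)=\sup_\psi\frac{\psi(t)^2}{\int\delta\psi^2+\|\psi\|_C^2/\chi}.\tag{7}$$
Here $\|\psi\|_C$ is the reproducing-kernel norm, that is, the least $|v|$ such that $\psi(t)=\langle v,c_t\rangle$ for all $t$.

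**Lemma 2.** *For any bounded measurable map $t\mapsto c_t$, equation (2) has a unique solution. The functions $\delta$ and $Q$ depend continuously on $c$ in the uniform norm.*

*Proof.* Let $A=1+\chi\sup|c_t|^2$, and let $\mathcal T$ send $\pi=1/\delta$ to $t\mapsto1+Q(t,t)$. By (7), $\mathcal T$ is monotone and takes values in $[1,A]$. Also $\mathcal T(x\pi)-1\le x(\mathcal T\pi-1)$ for $x\ge1$. For $1\le x\le A$ this gives
$$\frac{\mathcal T(x\pi)}{\mathcal T\pi}\le x-\frac{x-1}{A}\le x^{1-A^{-2}}.$$
So $\mathcal T$ is a contraction on $[1,A]$-valued functions in the metric $\|\log\pi-\log\pi'\|_\infty$. It depends continuously on $c$, and both claims follow. ∎

Completing the square in (7) gives, for any function $\varphi$, number $y$ and point $t$,
$$\min_\psi\Big\{(y-\psi(t))^2+\int\delta(\psi+\varphi)^2+\frac{\|\psi\|_C^2}{\chi}\Big\}=\langle\varphi,\mathcal R\varphi\rangle+\delta(t)\big(y+(Q\delta\varphi)(t)\big)^2.\tag{8}$$
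Without the first square, the minimum is $\langle\varphi,\mathcal R\varphi\rangle$.

## Appendix C: Asymptotic Limits for a Single Task

**Proposition 1.** *For $\chi>0$ and $\gamma\in\mathbb R$,*
$$\tfrac1d\,\mathbb E\operatorname{tr}(I-R)\to\mathcal D(\chi),\qquad \mathbb E\langle z,Rz\rangle\to\mathcal L(\gamma,\chi).$$
*The convergence is locally uniform and extends to all derivatives. The functions $m-\mathcal D$ and $\mathcal L$ are convex and nonincreasing in $\chi$, with $\chi$-derivatives of size $O(1+\gamma^2)$.*

*Proof.* The left sides are polynomials of degree at most two in $\gamma$, and are analytic and bounded for $\operatorname{Re}\chi>0$. By Vitali's theorem, pointwise convergence suffices. The last sentence then follows from the form of $R$ and the moment bounds on $\|K\|$ and $|z|$.

*Step 1: Reduction to step functions.* Extend $a$ by zero to $[0,\alpha_0)$ and include all positions. This leaves the first limit unchanged and adds $qr\alpha_0$ to both sides of the second.

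Partition each copy of $[0,\alpha]$ into intervals $\beta$ with lengths $m_\beta$ and left endpoints $t_\beta$, one of which is $\alpha_0$. For positions $i$ in $\beta$, replace $h_i$ by
$$h_\beta=a(t_\beta)\sum_{\beta'<\beta}X_{\beta'}^\top\eta_{\beta'},$$
where the sum is over earlier intervals of the same context. The change in $h_i$ is at most
$$\|X\|\Big(\|a\|_\infty\max_\beta|\eta_\beta|+|\eta|\max_\beta\operatorname{osc}_\beta a\Big).$$
By Lemma 1, the changes in $\Phi$ and $f$ vanish in every $L^p$ as $d\to\infty$ and then the mesh tends to zero.

On the limit side, replace $a,u,c$ on $\beta$ by their values at $t_\beta$. Let $V_\beta$ equal $a$ on the later intervals of the same copy, and zero elsewhere. Then $B$ becomes $\sum_\beta m_\beta V_\beta\otimes V_\beta$, and we set $b_\beta=(Q\delta V_\beta)(t_\beta)$. By Lemma 2, the resulting $\mathcal D$ and $\mathcal L$ tend to the original ones with the mesh.

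It therefore suffices to treat a fixed partition. By the moment bounds, convergence in probability is enough.

*Step 2: Two special rows in each interval.* We have
$$\langle z,Rz\rangle=\min_U\ \sum_\beta\big|\eta_\beta-X_\beta(\gamma I+U)h_\beta\big|^2+\|U\|_F^2/\chi.\tag{9}$$
Condition on $\omega$, $X\omega$ and the label noise. Rotate the rows within each $\beta$ so that $\eta_\beta$ is supported on the first row and $X_\beta\omega$ on the first two. This changes neither (9) nor the spectrum of $K$. The rows of $XP_\omega^\perp$ remain independent $\mathcal N(0,P_\omega^\perp/d)$ vectors. Call the first two in each interval $g_\beta$ and $g'_\beta$.

By the law of large numbers, $|\eta_\beta|^2\to qm_\beta$, while $|X_\beta\omega|^2$ and $\langle\eta_\beta,X_\beta\omega\rangle$ tend to $m_\beta$. Up to $o(1)$, the first two input–label pairs are therefore
$$\big(\sqrt{m_\beta/q}\;\omega+g_\beta,\ \sqrt{qm_\beta}\big),\qquad \big(\sqrt{\bar\rho m_\beta}\;\omega+g'_\beta,\ 0\big).$$
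In particular $X_\beta^\top\eta_\beta=m_\beta\omega+\sqrt{qm_\beta}\,g_\beta+o(1)$.

The vectors $\omega,g_\beta,g'_\beta$ form an asymptotically orthonormal basis of a space $\mathcal E$ of fixed dimension. Every $h_\beta$ lies in $\mathcal E$, and the Gram matrix of the $h_\beta$ tends to $C$.

*Step 3: The other rows.* These have label zero and are independent of the special rows. Their components in $\mathcal E$ and $\mathcal E^\perp$ are independent. Put $v_\beta=P_{\mathcal E}(\gamma I+U)h_\beta$, and $\xi_i=\langle x_i,v_\beta\rangle$ for such a row $i$ in $\beta$.

Only these rows involve $P_{\mathcal E}^\perp U$. Minimizing (9) over that part of $U$ replaces their contribution and its penalty by $\langle\xi,R'\xi\rangle$. Here $R'=(I+K')^{-1}$, and $K'$ is the Gram matrix of the vectors $\sqrt\chi\,P_{\mathcal E}^\perp x_i\otimes h_\beta$.

Apply (T4) with $\Theta_\beta=\chi I\otimes h_\beta h_\beta^\top$. Its equation becomes (2), so Lemma 2 gives $d^{-1}\sum_{i\in\beta}R'_{ii}\to m_\beta\delta_\beta$. After padding with zeros, $K'$ differs from $\chi K$ by a matrix of bounded rank. This proves the first limit.

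For fixed $(v_\beta)$, the $\xi_i$ are independent centered Gaussians, independent of $R'$. Thus $\langle\xi,R'\xi\rangle$ has conditional variance $O(1/d)$, and as a quadratic form in $(v_\beta)$ it converges to $\sum_\beta m_\beta\delta_\beta|P_\omega^\perp v_\beta|^2$.

*Step 4: The remaining minimization.* We are left with a strongly convex quadratic problem of fixed dimension whose coefficients converge. Its minimum therefore converges. In the limit, each coordinate of $\beta\mapsto Uh_\beta$ is a function $\psi$ with penalty $\|\psi\|_C^2/\chi$.

Fix the $\omega$-coordinate $v^0=\gamma u+\psi_0$ of $(v_\beta)$. The $g_\beta$-coordinate is problem (8) with
$$t=t_\beta,\qquad y=\sqrt{m_\beta/q}\,(q-v^0_\beta),\qquad \varphi=\gamma\sqrt{qm_\beta}\,V_\beta .$$
The $g'_\beta$-coordinate is (8) with $y=-\sqrt{\bar\rho m_\beta}\,v^0_\beta$ and $\varphi=0$. Together they contribute
$$m_\beta q\gamma^2\langle V_\beta,\mathcal RV_\beta\rangle+\frac{m_\beta\delta_\beta}{q}\Big[\big(q(1+\gamma b_\beta)-v^0_\beta\big)^2+\rho\,(v^0_\beta)^2\Big].$$
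Since $q=1+\rho$, the bracket equals $q\big[\rho(1+\gamma b_\beta)^2+(1+\gamma b_\beta-v^0_\beta)^2\big]$. Summing over $\beta$ and adding the penalty on $\psi_0$ gives
$$q\gamma^2\operatorname{tr}(\mathcal RB)+\rho\int\delta(1+\gamma b)^2+\int\delta(\phi-\psi_0)^2+\|\psi_0\|_C^2/\chi .$$
The minimum over $\psi_0$ is $\mathcal L(\gamma,\chi)$. ∎

## Appendix D: An Operator-Norm Equivalent of the Resolvent

**Proposition 2.** *There are deterministic $\chi_d\in(0,1/\lambda]$ such that $d^{-2}\,\mathbb E\operatorname{tr}G=\chi_d+o(1)$ and*
$$\big\|\Phi_jG_{-j}\Phi_j^\top-\chi_dK_j\big\|\prec d^{-1/14}.$$

*Proof.* In this proof $G$ denotes the resolvent of any fixed collection of at most $k$ tasks. Write $G=\sum_{l,l'}G_{ll'}\otimes E_{ll'}$, where the $E_{ll'}$ are the matrix units. Define the partial trace, the partial transpose and an embedding by
$$\operatorname{tr}_2G=\sum_lG_{ll},\qquad G^{\rm pt}=\sum_{l,l'}G_{ll'}\otimes E_{l'l},\qquad J_v=I_d\otimes v .$$
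The partial transpose preserves the Frobenius norm. Differentiating the inverse shows that $G$ is a $\lambda^{-3/2}$-Lipschitz function of the stacked design, in both the operator and Frobenius norms.

*Step 1: Freezing the summaries.* Cut each context into $M=\lceil d^{1/7}\rceil$ consecutive blocks of $O(d/M)$ positions. Let $s_\beta$ be the sum of $\eta_jx_j$ over the positions preceding block $\beta$ in its context. For $i\in\beta$, replace $h_i$ by $a_is_\beta$, and call the new design $\bar\Phi_j$.

The change in $h_i$ is at most $\|a\|_\infty\|X\||\eta_\beta|\prec M^{-1/2}$. By Lemma 1, the independent matrices $P_j=(\Phi_j-\bar\Phi_j)^\top(\Phi_j-\bar\Phi_j)$ satisfy
$$\|P_j\|\prec M^{-1},\qquad \|\mathbb EP_j\|\prec(Md)^{-1}.$$
By (T2), $\|\sum_jP_j\|\prec M^{-1}$. So the stacked design and the resolvent change by $\prec M^{-1/2}\le d^{-1/14}$ in operator norm. We use the frozen model from here on and drop the bars.

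*Step 2: The partial transpose.* Condition on $\omega$, $X_\beta\omega$, $\eta_\beta$ and $X_\beta^\top\eta_\beta$ for all blocks of all tasks. This fixes every $s_\beta$. The matrices $P^\perp_{\eta_\beta}X_\beta P^\perp_\omega$ remain independent projected Gaussian matrices.

Complete each with fresh Gaussian variables to a matrix $\tilde X_\beta$ with conditionally independent $\mathcal N(0,1/d)$ entries. Then $X_\beta-\tilde X_\beta$ has rank at most two. Build $\tilde G$ from the $\tilde X_\beta$ and the original $s_\beta$. The difference $G-\tilde G$ has rank $O(Md)$ and norm at most $1/\lambda$, so
$$\|G^{\rm pt}-\tilde G^{\rm pt}\|\le\|G-\tilde G\|_F=O(\sqrt{Md}).$$

The conditional mean of $\tilde G$ commutes with $O\otimes I$ for every orthogonal $O$. It therefore has the form $I\otimes G_0$, and its partial transpose has norm at most $1/\lambda$.

For unit vectors $v,v'\in\mathbb R^{d^2}$, the quantity $\langle v,\tilde G^{\rm pt}v'\rangle$ is Lipschitz in $\tilde X$ with constant $L=\lambda^{-3/2}\|a\|_\infty\max|s_\beta|\prec1$. It deviates from its mean by more than $x$ with probability at most $2e^{-dx^2/(2L^2)}$. A union bound over at most $9^{2d^2}$ pairs from a $1/4$-net gives $\|\tilde G^{\rm pt}\|\prec\sqrt d$. Hence
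$$\|G^{\rm pt}\|\prec\sqrt{Md}.\tag{10}$$

*Step 3: Random compressions.* We use decoupling and iterate (T1), an idea that goes back to [19]. Let $g,g'\sim\mathcal N(0,I_d/d)$ be independent of each other and of $G$. Put $Y_l=\sum_{l'}g_{l'}G_{ll'}$.

The block row $[Y_1\cdots Y_d]$ is a Gaussian series. Its two variance parameters in (T1) are $\|\operatorname{tr}_2G^2\|/d\le\lambda^{-2}$ and $\|G^{\rm pt}\|^2/d$. By (10),
$$\big\|\operatorname{tr}_2(GJ_gJ_g^\top G)\big\|=\Big\|\sum_lY_lY_l^\top\Big\|\prec M.\tag{11}$$
Also $\|\sum_lY_l^\top Y_l\|=\|J_g^\top G^2J_g\|\prec1$. Applying (T1) to $J_{g'}^\top GJ_g=\sum_lg'_lY_l$ gives the first bound in
$$\|J_{g'}^\top GJ_g\|\prec\sqrt{M/d},\qquad \big\|J_g^\top GJ_g-\tfrac1d\operatorname{tr}_2G\big\|\prec\sqrt{M/d}.\tag{12}$$
For the second, rotate $(g,g')$ by $45^\circ$. This shows that $J_g^\top GJ_g-J_{g'}^\top GJ_{g'}$ has the law of $J_g^\top GJ_{g'}+J_{g'}^\top GJ_g$. Now average over $g'$ and use Jensen's inequality.

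*Step 4: The partial trace.* For each task $j$ in $G$,
$$0\preceq G_{-j}-G\preceq G_{-j}\Phi_j^\top\Phi_jG_{-j},\qquad \Phi_j^\top\Phi_j\preceq\|a\|_\infty^2\|X_j\|^2\sum_\beta J_{s_\beta}J_{s_\beta}^\top .$$
Each of these $rM$ vectors $s_\beta$ is rotation invariant, independent of $G_{-j}$, and of length $\prec1$. So (11) gives $\|\operatorname{tr}_2(G_{-j}-G)\|\prec M^2$.

Reveal the tasks one at a time. Since $G_{-j}$ does not depend on task $j$, the martingale differences of $d^{-1}\operatorname{tr}_2G$ have norm $\prec M^2/d$. Its mean is a scalar matrix $\chi_dI$, by rotation invariance. Using (T3) with $p$ large,
$$\big\|\tfrac1d\operatorname{tr}_2G-\chi_dI\big\|\prec M^2/\sqrt d.\tag{13}$$

*Step 5: The omitted task.* Let $G$ be built from all tasks but one. By (12) and (13), the bilinear map
$$(v,v')\mapsto J_v^\top(G-\chi_dI)J_{v'}$$
has norm $\prec M^2/\sqrt d$ on the plane spanned by $g,g'$, which is uniformly distributed.

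Any pair $s_\beta,s_{\beta'}$ from the omitted task is jointly rotation invariant and independent of $G$, so the same bound applies to it. Thus each of the $rM\times rM$ blocks of $\Phi(G-\chi_dI)\Phi^\top$ has norm $\prec M^2/\sqrt d$. The whole matrix has norm $\prec M^3/\sqrt d\prec d^{-1/14}$.

Finally, restoring the omitted task changes $\operatorname{tr}G$ by $O(d)$. Together with Step 1, this proves the statement about the trace. ∎

## Appendix E: Asymptotic Limit of the ICL Error

*Proof of Theorem 1.* Let $e_j=\eta_j-\Phi_j\Gamma^*$. The normal equations give
$$\lambda\Gamma^*=\sum_j\Phi_j^\top e_j,\qquad \Gamma^*-\Gamma_{-j}=G_{-j}\Phi_j^\top e_j,\qquad e_j=(I+\Phi_jG_{-j}\Phi_j^\top)^{-1}(\eta_j-\Phi_j\Gamma_{-j}).\tag{14}$$

*Concentration.* Comparison with $\Gamma=0$ bounds $\|\Gamma^*\|_F^2$ and $\|\Gamma_{-j}\|_F^2$ by $\sum_{j'}|\eta_{j'}|^2/\lambda$. Lemma 1 then gives $|e_j|\prec1$, so $\|\Gamma^*-\Gamma_{-j}\|_F\prec1$. For $A=I$ or $A=\Gamma_{-j}$, it also gives
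$$|\langle A,\Gamma^*-\Gamma_{-j}\rangle|=|\langle\Phi_jG_{-j}A,e_j\rangle|\prec1.$$
Removing a task thus changes $\operatorname{tr}\Gamma^*/d$ and $\|\Gamma^*\|_F^2/d$ by $\prec1/d$. By the Efron–Stein inequality, both variances tend to zero.

Pass to a subsequence along which their means converge, to $\gamma$ and $\gamma^2+\sigma^2$ say, and along which $\chi_d\to\chi$. We show that these limits satisfy (4).

*The first equation.* We have the exact identity
$$\operatorname{tr}(I-\lambda G)=\sum_j\operatorname{tr}\big[I-(I+\Phi_jG_{-j}\Phi_j^\top)^{-1}\big].$$
Divide by $d^2$ and apply Proposition 2. If $\chi=0$, the two sides tend to $1$ and $0$, so $\chi>0$. Proposition 1 now gives $1-\lambda\chi=\kappa\mathcal D(\chi)$.

*The residual.* Fix $j$ and drop it from $\Phi_j,\eta_j,e_j$. The law of $\Gamma_{-j}$ is invariant under orthogonal conjugation, so its mean is $(\gamma+o(1))I$. Put $Z=\Gamma_{-j}-\mathbb E\Gamma_{-j}$, which is centered and independent of task $j$. By (14) and Proposition 2,
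$$e=R(z-\Phi Z)+o(1)\quad\text{in }L^2 .$$
By the same invariance, the covariance of $Z$ is
$$c_1I+c_2\Pi+c_3\operatorname{vec}(I)\operatorname{vec}(I)^\top,$$
where $\Pi$ is the transposition map. Here $c_1=\mathbb EZ_{12}^2=O(1/d)$ and $|c_2|=|\mathbb EZ_{12}Z_{21}|\le c_1$. Also $c_3=\operatorname{Var}(\operatorname{tr}Z/d)+O(d^{-2})\to0$. Since $\mathbb E\|Z\|_F^2/d\to\sigma^2$, we get $dc_1\to\sigma^2$.

The entries of $\Phi\Pi\Phi^\top$ are $\langle x_i,h_{i'}\rangle\langle x_{i'},h_i\rangle$. By causality, in at least one factor the two vectors are independent, so that factor is $\prec d^{-1/2}$. Since $\sum_{i,i'}\langle x_i,h_{i'}\rangle^2\le\|X\|^2\sum_{i'}|h_{i'}|^2\prec d$, we obtain $\|\Phi\Pi\Phi^\top\|_F\prec1$. Therefore
$$\mathbb E|R\Phi Z|^2=c_1\,\mathbb E\operatorname{tr}(R^2K)+o(1)\to\sigma^2\mathcal D'(\chi).$$

*The other two equations.* Take inner products of the first identity in (14) with $I$ and with $\Gamma^*$. This gives
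$$\lambda\gamma=\kappa\lim\mathbb E\langle f,Rz\rangle=-\tfrac\kappa2\,\partial_\gamma\mathcal L,$$
$$\lambda(\gamma^2+\sigma^2)=\kappa\lim\mathbb E\langle\eta-e,e\rangle=\lambda\gamma^2+\kappa\lim\mathbb E\langle z,(R-R^2)z\rangle-\kappa\sigma^2\mathcal D'.$$
Since $R-R^2=-\chi\,\partial_\chi R$, these are the remaining equations of (4).

The system has only one solution, because $\mathcal D$ is nondecreasing and $\mathcal L$ is convex in $\gamma$. So the full sequence converges, and (1) gives the error. ∎

## Appendix F: Consequences for Prefix Normalization

Now $u=1$ and $B(s,t)=1/\max(s,t)$ on each copy. This is the covariance of Brownian motion at time $1/t$, so on each copy
$$\|\psi\|_B^2=\alpha\,\psi(\alpha)^2+\int t^2\psi'(t)^2\,dt .$$
Also $\|\psi\|_C^2\le\|\psi\|_B^2/q$. Let $\mathcal R_0=(\delta^{-1}+\chi qB)^{-1}$. We use three identities:
$$\mathcal R=\mathcal R_0-\frac{\chi\,\mathcal R_01\otimes\mathcal R_01}{1+\chi\langle1,\mathcal R_01\rangle},\qquad \mathcal D=\chi\langle1,\mathcal R1\rangle+\chi q\operatorname{tr}(\mathcal RB),\qquad 2\int\delta b=\operatorname{tr}[(\delta-\mathcal R)B].\tag{15}$$
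The first is the Sherman–Morrison formula. The second follows from $1-\delta(t)=\delta(t)Q(t,t)$ and $Q\delta=\chi C\mathcal R$. The third follows by symmetrizing $\iint_{s<t}\delta(s)Q(s,t)\delta(t)/t$.

### 1. Proof of Theorem 2

For each $t$, choose a tent function with $\psi(t)=1$, $\int\psi^2\le1/2$ and $\|\psi\|_C^2\le A$, where $A$ depends only on $\alpha_0,\alpha$. With $\bar\delta=\sup\delta$, equation (7) gives
$$1/\bar\delta\ge1+(\bar\delta/2+A/\chi)^{-1}.$$
Hence $\bar\delta\le2A/\chi$. Substituting this back gives the upper bound in
$$\frac1{1+\chi(1+q/\alpha_0)}\le\delta\le\frac{2A}{2A+\chi}.\tag{16}$$
The lower bound follows from $Q(t,t)\le\chi C(t,t)$.

Thus $\mathcal R\asymp I/(1+\chi)$, the function $b$ is bounded, and
$$\mathcal L\asymp\frac{1+\gamma^2}{1+\chi},\qquad m-\mathcal D\asymp\frac1{1+\chi},\qquad \mathcal D\asymp\frac\chi{1+\chi}.$$
The gain satisfies $\mathcal L(\gamma,\chi)\le\mathcal L(0,\chi)$, so it is bounded.

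A convex function of order $(1+\chi)^{-1}$ with bounded derivative has derivative of order $-(1+\chi)^{-2}$, by comparison with its chords. Applying this to $\mathcal L$ and $m-\mathcal D$ gives
$$\sigma^2\asymp\frac{\tau\chi}{\lambda(1+\chi)^2+\tau}.$$

If $1/2\le\tau\le2$, then (4) forces $\chi\gtrsim1$. So $\sigma^{-2}\asymp A_1+A_2$, where $A_1=\lambda\chi$ and $A_2=\kappa(m-\mathcal D)$. We have $A_1-A_2=1-\tau$ and $A_1A_2\asymp\lambda$. Therefore $(A_1+A_2)^2\asymp(\tau-1)^2+\lambda$.

If $\tau\ge2$, then $\mathcal D\le m/2$, so $\chi\lesssim1$. Now (4) gives $\chi\asymp1/\tau$, and hence $\sigma^2\asymp1/\tau$.

As $\tau\to\infty$ we have $\chi\to0$ and $\lambda/\kappa\to0$, while
$$\mathcal L\to m(1-\gamma)^2+m\rho+qr\gamma^2\log(\alpha/\alpha_0).$$
Minimizing over $\gamma$ gives the stated limit. ∎

These bounds also show that $\mathcal D$ increases strictly to $m$. So $\mathrm{df}=\kappa\mathcal D\to\min(1,\tau)$ as $\lambda\to0$. For $\tau>1$, the ridgeless limit is obtained by setting $\lambda=0$ in (4).

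### 2. Proof of Theorem 3

The gain has the sign of
$$-\tfrac\chi2\,\partial_\gamma\mathcal L(0,\chi)=\chi\langle\mathcal R1,1-b\rangle-\chi\rho\int\delta b.\tag{17}$$

*The first term is less than one.* We have $\mathcal R_0\varphi=\delta(\varphi-\psi)$, where $\psi$ minimizes
$$\int\delta(\varphi-\psi)^2+\|\psi\|_B^2/(\chi q).$$
If $0\le\varphi\le1$, clipping $\psi$ to $[0,1]$ increases neither term, so $0\le\psi\le1$. Hence $\mathcal R_01\ge0$, and $\delta-\mathcal R_0$ has a nonnegative kernel.

By (15), the same holds with $\mathcal R$ in place of $\mathcal R_0$. Since $\delta Q\delta=\delta-\mathcal R$, we get $b\ge0$. The first term in (17) is therefore at most $\chi\langle1,\mathcal R1\rangle<1$.

*The second term is at least one.* By uniqueness, $\delta$ is the same on every copy. On one copy, let $S=\chi q\,\delta^{1/2}B\delta^{1/2}$ and $x=\operatorname{tr}S$. By (15),
$$\mathrm{df}/\kappa=\mathcal D\le1+rx,$$
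so $x\ge(\mathrm{df}-\kappa)/\nu$. Since $B(s,t)^2\ge(\alpha_0/\alpha)B(s,s)B(t,t)$, we also have $\operatorname{tr}S^2\ge(\alpha_0/\alpha)x^2$. Using (15) and $\mathcal R\preceq\mathcal R_0$,
$$\chi\rho\int\delta b\ \ge\ \frac{\bar\rho r}{2}\operatorname{tr}\frac{S^2}{I+S}\ \ge\ \frac{\bar\rho r}{2}\,\frac{\alpha_0}{\alpha}\,\frac{x^2}{1+x}\ \ge\ \bar\rho\,\frac{\alpha_0}{\alpha}\,\frac{(\mathrm{df}-\kappa)^2}{2\kappa(1+\nu)} .$$
Under (5) this is at least one, so $\gamma<0$.

For the last claim, either $\lambda\chi\le1/2$ or $\chi\ge1/(2\lambda_0)$. By (16),
$$\mathrm{df}\ge\min\Big\{\frac12,\ \frac{\tau}{1+4A\lambda_0}\Big\}.$$
This bound does not depend on $r$, because $\tau=\nu(\alpha-\alpha_0)$. So (5) holds for all small $\kappa$. ∎

### 3. Proof of Theorem 4

For large $\alpha$ we have $\tau>1$, so we set $\lambda=0$. By convexity, the pointwise limits in $\chi$ found below imply locally uniform convergence of first derivatives.

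*The case $\kappa>1$.* Put $\chi=x/m$ with $x$ fixed. Then $\delta\to1$ and $b\to0$ uniformly, and $\mathcal R_0\to I$ in norm. By (3) and (15),
$$\mathcal D\to\frac{x}{1+x},\qquad \frac{\mathcal L}{m}\to\rho+\frac{(1-\gamma)^2}{1+x}.$$
Hence the solution of (4) has $x\to1/(\kappa-1)$ and $\gamma\to1$. Also $\sigma^2=-x\,\partial_x(\mathcal L/m)/\partial_x\mathcal D\to0$.

*The case $\kappa<1$.* Fix $\chi$ and put $\theta=q\chi$. A function $\psi$ differs from a constant by at most $\sqrt{q/\alpha_0}\,\|\psi\|_C$. Hence
$$\psi(t)^2\le\frac2m\int\psi^2+\frac{8q}{\alpha_0}\|\psi\|_C^2 .$$
By (7) and the lower bound in (16), $Q=O(1/\alpha)$ uniformly. So $\delta\to1$ uniformly, $b=O(1/\alpha)$ and $\int b^2\to0$.

Dilation identifies $B$ with the fixed operator $1/\max(s,t)$ on $r$ copies of $[1,e^T]$, whose trace is $rT$. Under this identification $\mathcal R_0\to(I+\theta B)^{-1}$, while $\langle1,\mathcal R_01\rangle\asymp m\to\infty$. By (15), $\chi\langle1,\mathcal R1\rangle\to1$ and
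$$\theta\operatorname{tr}(\mathcal RB)\to\theta\frac{d}{d\theta}\log\Big[\det(I+\theta B)\,\big\langle1,(I+\theta B)^{-1}1\big\rangle\Big]=\operatorname{tr}\frac{\theta PBP}{I+\theta PBP},\tag{18}$$
where $P=P_1^\perp$. The last expression increases strictly from $0$ to $\infty$ and is less than $rT\theta$.

We now show that (18) equals $F(\theta)$. On one copy, $(B\psi)(t)=\int\psi(s)\,ds/s+(W\psi)(t)$, where $W$ is the Volterra operator with kernel $(1/t-1/s)\mathbf 1_{s<t}$. The function $g=(I+\theta W)^{-1}1$ solves $(t^2g')'=\theta g$ with $g(1)=1$ and $g'(1)=0$. Thus
$$g(t)=t^{-1/2}\Big[\cosh(\zeta\log t)+\frac{\sinh(\zeta\log t)}{2\zeta}\Big].$$
Since $\det(I+\theta W)=1$, the determinant on one copy is
$$\Delta=1+\theta\int\frac{g(s)}s\,ds=(g+tg')\big|_{t=e^T}=e^{-T/2}\Big[\cosh\zeta T+\frac{\theta+1/2}{\zeta}\sinh\zeta T\Big].$$
Moreover $(I+\theta B)g=\Delta$ and $\int g=e^{T/2}\sinh(\zeta T)/\zeta$. The bracket in (18) is therefore a constant multiple of $\Delta^{r-1}\sinh(\zeta T)/\zeta$, as required.

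Substituting into (3) and (15) gives $\mathcal D\to1+F$ and
$$\mathcal L-\rho m\to\frac q\theta\big[(1-\gamma)^2+\gamma^2F\big]-\rho(1+F)+\gamma\rho\Big(rT-\frac F\theta\Big).$$
The first equation of (4) becomes $F=(1-\kappa)/\kappa$. Minimizing over $\gamma$ gives the first formula in (6). The second follows from $\sigma^2=-\theta\,\partial_\theta\mathcal L/(qF')$ in the limit. Finally, $F<rT\theta$ gives $\nu T\theta>1-\kappa$, so $\gamma<\kappa$ when $\rho>0$. ∎
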